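# The Price of Cold Items: An Entropy Law for Separating Hot Items in Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many stream summaries begin by separating hot items from cold items. This paper determines how much memory the separation takes, for every frequency distribution. After one pass over an insertion-only stream in arbitrary order, a queried item must be called hot if its frequency is at least $2\Delta$, and cold if it is at most $\Delta$, with probability $2/3$. An upper envelope of the other frequencies is known. Give frequency $f$ the mass $\min(1,f^2/\Delta^2)$. Let $W$ be the total mass of the envelope, and $H$ the Shannon entropy of its division among dyadic frequency scales. We prove that $O(W(1+H))+\log^{O(1)}n$ bits suffice, where $n$ bounds the universe and the stream length. We also prove that $\Omega(W(1+H))$ bits are necessary when the universe is at least quadratically larger than the envelope's total frequency and $\Delta$. Both bounds allow free read-only random bits and unlimited running time. They settle Zipfian streams of every fixed skewness, and show that $\ell_2$ point queries need $\Omega(\epsilon^{-2}\log\log n)$ bits even without deletions, for $n^{-1/5}\le\epsilon\le1/10$.

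## 1. INTRODUCTION

### 1.1 Background and Motivation

HeavyGuardian [1] serves five stream processing tasks with one idea: guard the hot items, and spend very little on the cold ones. The obstacle, as its authors observe, is that a hot item looks cold when it first arrives. Some memory must therefore go to items that turn out not to matter. The error bound in [1] does not measure this cost, because it assumes that the hot items already hold their cells.

*How many bits does a cold item cost?* The Count sketch [2] suggests that an item of frequency $f<\Delta$ costs $(f/\Delta)^2$ counters, each of $\log n$ bits. HeavyGuardian's short fingerprints and 4-bit counters suggest that a constant number of bits might do. We show that neither answer is right in general. The number of bits is an entropy of the frequency distribution.

### 1.2 The Proposed Solution

A stream has at most $n$ arrivals from $[n]$, and $f_y$ is the frequency of $y$. The stream and the query are fixed in advance. An $S$-bit algorithm has at most $2^S$ states between arrivals and may read a random string for free. Running time is not restricted. Newman's argument [3] removes the random string, non-uniformly, at a cost of $O(\log n)$ bits. Logarithms have base 2.

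A *profile* is a finite nonincreasing sequence $v$ of positive integers. Fix an integer $1\le\Delta\le n$.

**DEFINITION 1.** A *$(v,\Delta)$-separator* reads the stream once and then receives a query $x$. Whenever the sorted frequencies of the items other than $x$ are coordinatewise at most $v$, it must answer *hot* if $f_x\ge2\Delta$, and *cold* if $f_x\le\Delta$, with probability at least $2/3$.

Put $\bar v_i=\min(v_i,\Delta)$ and
$$W_j=\sum_{i:\,2^j\le \bar v_i<2^{j+1}}\frac{\bar v_i^2}{\Delta^2},\qquad W=\sum_jW_j,\qquad H=\sum_j\frac{W_j}{W}\log\frac{W}{W_j}.$$

**THEOREM 1.** *For every profile $v$ and every $\Delta$:*

*(a) There is a $(v,\Delta)$-separator with $O(W(1+H))+\log^{O(1)}n$ bits.*

*(b) If $n\ge(\|v\|_1+16\Delta)^2$, every $(v,\Delta)$-separator needs $\Omega(W(1+H))$ bits.*

The algorithm, called the *guard ladder*, explains the formula. Sampled items climb a ladder, and those that have shown about $2^j$ occurrences are guarded by fingerprints of $O(b_j)$ bits. False matches on that rung create extra work, in proportion to $2^{-b_j}$, on the rungs below. The total stays bounded when $\sum_j2^{-b_j}\le1$. This is Kraft's inequality, and under it the least value of $\sum_jW_jb_j$ is $WH$.

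**Table 1:** Optimal memory for the Zipfian profile $v_i=\lfloor(M/i)^\alpha\rfloor$, $i\le M$, up to an additive $\log^{O(1)}n$. Here $\alpha>0$ is fixed, $4\le\Delta\le M^\alpha$, and $n$ is as in Theorem 1(b).

| Skewness | Bits |
|---|---|
| $\alpha<1/2$ | $\Theta(M/\Delta^2)$ |
| $\alpha=1/2$ | $\Theta((M/\Delta^2)\log\Delta\,\log\log\Delta)$ |
| $\alpha>1/2$ | $\Theta(M/\Delta^{1/\alpha})$ |

### 1.3 Main Contributions

1. We give a separator that attains the entropy bound for every profile and every arrival order (Sections 3–5).
2. We prove a matching lower bound for every profile, against all one-pass algorithms (Section 6).
3. We derive Table 1 and a lower bound for frequency estimation (Section 6.4).

## 2. BACKGROUND

### 2.1 Frequency Estimation and Heavy Hitter Detection

One row of the Count sketch is a separator with $O((W+1)\log n)$ bits. For $\ell_1$ error, Bhattacharyya, Dey and Woodruff [4] reduce counters to constant average length. For $\ell_2$ heavy hitters, BPTree [5] reduces the number of counters but keeps full words.

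The closest upper bound is due to Braverman, Katzman, Seidell and Vorsanger [6], who find $F_k$-heavy items in $O(n^{1-2/k})$ bits for $k>3$. They combine hashed sampling with short signatures that lengthen as an item survives. Related algorithms handle the stochastic needle problem [7] and heavy hitters placed at random positions [8]. We borrow that combination, and the hierarchy of checks in [8]. We also use sample-and-hold [9] and the expiry rule of lossy counting [10]. These works do not give a tight bound for a general profile.

We use one result as a black box. With $O(k\log n)$ counters and probability $1-1/n$, the Count sketch estimates all frequencies within $\|f'\|_2/\sqrt k$, where $f'$ omits the $k$ largest frequencies [2].

### 2.2 Memory Lower Bounds

Multiparty disjointness [11, 12] gives a lower bound of order $W_j$ from a single scale. Braverman and Zamir [13] add costs across scales for $F_2$ estimation. Our proof uses the information measure of Braverman, Garg and Woodruff [14], which conditions on an earlier memory state. The new step shows that many scales cannot all be cheap at once, so that their joint cost can exceed the sum of their separate costs.

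## 3. THE GUARD LADDER ALGORITHM

### 3.1 Guard Ladder Basics

Let $L=\lceil\log n\rceil$, with $n$ large. We write $\lesssim$ for inequality up to an absolute constant. Set $c=2^{-200}$ and $K=32/c$. The constants $C_1,C_2,C_3$ are sufficiently large. A small constant $\delta_0$ is chosen after the other constants of Sections 3 and 4.1–4.3.

A *price list* is a function $b$ on $(0,2^L]$, constant on $(0,1]$, such that, with $b_j=b(2^j)$,
$$1\le b\lesssim\log L,\qquad |b(u)-b(u')|\le\tfrac1{32}|\log(u/u')|,\qquad \sum_{j=0}^L2^{-b_j}\le1 .$$
Define $\chi_\theta(f)=f\,u\,b(u)$, where $u=\min(f,\theta)$. The ratio $\chi_\theta(f)/f$ is nondecreasing in $f$ and $\theta$, so $\chi_\theta$ is superadditive. Also $\chi_\theta(4f)\lesssim\chi_\theta(f)$, and $\chi_{\theta'}\le(\theta'/\theta)^2\chi_\theta$ for $\theta'\ge\theta$.

The ladder implements the following primitive, which samples occurrences but suppresses items much colder than $\theta$.

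**DEFINITION 2.** A *sampler* has a rate $\rho\le1$, a depth $\theta$, a loss $D$, an error $\delta$ and a budget $w$, with $0<\theta\le D\le1/\rho$ and $0<\delta\le\min(\rho\theta,\delta_0)$. At each arrival it may *select* the arriving item. The *load* of $y$ is $(\rho/D)\chi_\theta(f_y)$. We require two properties.

**(P1)** In any stream, take distinct items, each with its own deadline. The probability that all are selected by their deadlines is at most $\prod_yq(f_y)$. Here $f_y$ is counted at the deadline of $y$, and
$$q(f)=(1+\delta)\rho f\min(1,Kf/\theta).$$

**(P2)** If the items other than $x$ have total load at most $w$, then $x$ is selected with probability at least $(1-\delta)\rho f_x-\rho D-(\rho f_x)^2$.

**THEOREM 2.** *For every price list and all such parameters, there is a sampler that always uses $O(w+L^{O(1)})\log^2(1/\delta)$ bits.*

If $\theta\le K$, select each arrival independently with probability $\rho$. If $D\ge n$, select nothing. From now on, $K<\theta\le D<n$.

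### 3.2 Data Structure

**The clock.** Choose $J$ with $\theta/32<2^J\le\theta/16$. An integer clock starts at 0 and ticks between arrivals. For $0\le j\le J$, a *level-$j$ block* is an aligned interval of $2^j$ clock values. Its *window* consists of itself and the next block of that level. A block is *live* while the clock is in its window. Its memory is erased afterwards.

Let $f_y(B)$ and $F_y(B)$ count the arrivals of $y$ so far in block $B$ and in its window, respectively. For $B$ of level $j$, put
$$g_j(F)=\rho\Big(b_jF\,\mathbf 1[F\ge c2^{j-1}]+2^{-b_j}\frac{\chi_\theta(F)}{2^j}\Big),\qquad G_B=\sum_yg_j(F_y(B)).$$
Each live block keeps a nondecreasing estimate $\hat G_B$, constructed in Lemma 1. Let $\Gamma=C_1(w+L^2)$. After each arrival, the clock ticks until $\sum_{B\text{ live}}\hat G_B\le\Gamma$. If it passes $D/8$, the sampler halts. The clock uses its own randomness and ignores the rest of the structure.

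An occurrence is *good* if, for every $j\le J$, at least $2^{j+1}$ later occurrences of its item lie in the window of its level-$j$ block. Otherwise it is *bad*.

**Small budgets.** If $w\le L^2$, each arrival starts a token with probability $\rho$. The token stores the item, the clock value and the number of later occurrences. It is dropped once it is known to be bad. When its count reaches $2^{J+1}$, the item is selected and the token is dropped. New tokens are refused while $C_2(\Gamma+\log(1/\delta))$ are held.

For $w>L^2$, we use the following recursive structure.

**Active items.** Put
$$\sigma_j=2^{b_j}/\delta^2,\qquad t_j=\sigma_j^{16}2^j,\qquad a_j=\min(1,\rho\sigma_jt_j).$$
Consecutive ratios of $t_j$, and of $\sigma_jt_j$, lie in $[1,4]$. Also $a_J=1$. Let $j^*$ be the least level with $a_j=1$. Since $1/\rho\le\theta/\delta$,
$$\sum_j1/\sigma_j\le\delta^2,\qquad\text{and}\qquad\chi_{t_j}\lesssim\sigma_j\chi_\theta\quad(1\le j\le j^*).\tag{1}$$

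Every item is *active* in all blocks of level at least $j^*$. An item active in a level-$(j+1)$ block is active in each child independently with probability $a_j/a_{j+1}$. An inactive item stays inactive in the children. Activity is read from the random string and takes no memory.

**Recursive calls.** Every sampler attached to level $j$ has budget $w_j=\Gamma/\sigma_j^8\le w/2$ and error $\sigma_j^{-17}$. A *$(t,\theta')$-bank* consists of $m=64\lceil C_2\log\sigma_j\rceil$ independent samplers with rate $1/(8t)$, depth $\theta'$ and loss $t/2$. By (P2), if the budget is respected, each of them selects a given item by its $\lceil t\rceil$-th occurrence with probability at least $1/32$.

A level-$j$ block has the following parts. All their random choices are independent.

- If $1\le j\le j^*$, it has a *flag bank*, which is a $(t_j,t_j/2)$-bank. It also has a *flag filter*, holding at most $\lceil w_j\rceil$ fingerprints from a range of size $\lceil w_j\rceil\lceil\sigma_j^2\rceil$.
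- If $j\le j^*$, it has a *birth sampler* of rate $\rho/a_j$. For $j\ge1$, its depth and loss are $t_j/\sigma_j^2$. For $j=0$, it tosses an independent coin at each arrival.
- It has a *guard bank*, which is a $(2^j,2^j/\sigma_j^{16})$-bank.
- It has a *table* with capacity $C_2(\hat G_B/b_j+\log\sigma_j)$, evaluated before the current arrival. A cell holds a fingerprint from a range of size $\lceil\Gamma\sigma_j^{61}\rceil$, and $m$ initially empty slots. Each item has an independent random *tag* in $[1/c]$ for each slot index.

### 3.3 Operations

Suppose $y$ arrives. Let $B_j$ be the level-$j$ block containing the clock value.

**1) Flagging.** For $1\le j\le j^*$, if $y$ is active in $B_j$, feed it to the flag bank. If a copy selects it, add its fingerprint to the flag filter, room permitting. The arrival is *flagged* at $B_j$ if $y$ is active there and its fingerprint is now in the filter.

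**2) Birth.** Let $j$ be the highest flagged level, or 0 if there is none. If $y$ is active in $B_j$, feed it to that block's birth sampler. If selected, $y$ is *born* at $B_j$ and is *offered* to its table.

**3) Guarding.** Visit the live blocks $B$ in increasing order of level.

- An offer creates a cell with the fingerprint of $y$, unless that cell exists or the table is full.
- If $y$ is active in $B$ and the cell exists, feed $y$ to the guard bank.
- Each copy $i$ that selects $y$ writes the $i$-th tag of $y$ into slot $i$, if that slot is empty.
- If some copy has just selected $y$, and at least $m/64$ slots match its tags, $y$ is *promoted*. It is offered to the parent of $B$, or selected by the whole sampler if $B$ has level $J$.

Activity lets a short fingerprint identify an item, since few items can compete for a cell. Flagging moves a burst to a higher level, where it is more likely to be active. Each occurrence is thereby sampled at overall rate about $\rho$, in any arrival order.

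## 4. MATHEMATICAL ANALYSIS

We prove Theorem 2 by induction on the budget. The input of each recursive sampler is independent of that sampler's randomness, so the induction hypothesis applies to it.

### 4.1 The Clock

**LEMMA 1.** *Using $L^{O(1)}\log(1/\delta)$ bits, we can ensure that, with probability at least $1-\delta^2$, all live blocks always satisfy*
$$G_B\le2\Gamma,\qquad G_B\le\hat G_B\lesssim\sum_yg_j(4F_y(B))+\Gamma/L^3 .$$
*On this event, if the total load is at most $w+L$, the sampler does not halt, and every item has at most $D$ bad occurrences.*

**PROOF.** We use the level-set method of Indyk and Woodruff [15]. Write $g=g_j$. The ratio $g(u)/u$ is nondecreasing, and $g(u)/u^2\le L^{O(1)}g(u')/u'^2$ for $u'\le u$.

Suppose $G_B\le2\Gamma$. For each power of two $u\le n$, sample items with probability $p=\min(1,L^4g(2u)/\Gamma)$. In expectation, $L^{O(1)}$ sampled items have count at least $u$, and the others have total squared count $L^{O(1)}u^2$. By Markov's inequality, a polylogarithmic Count sketch estimates all sampled counts within $u/4$, with probability $0.95$.

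Let $N(u)$ be the number of items with count at least $u$. Let $Z$ be the number of sampled items with estimate at least $3u/4$. Put $\hat N(u)=Z$ if $p=1$, and $\hat N(u)=(2Z+100)/p$ otherwise. By Chernoff bounds, with probability $0.9$,
$$N(u)\le\hat N(u)\lesssim N(u/2)+\Gamma/(L^4g(2u)).$$
Take medians over $O(\log(n/\delta))$ copies, and let $\hat G_B$ be the running maximum of $\sum_ug(2u)\hat N(u)$. Summing a geometric series gives the stated bounds.

Each block uses fresh randomness, so a union bound covers all nonempty blocks and all prefixes. We have $G_B\le\Gamma$ before each arrival. One arrival adds $O(\log L)$ because $\rho\theta\le1$. Hence $G_B\le2\Gamma$ persists.

At every tick, $\Gamma\lesssim\sum_{B\text{ live}}\sum_yg_j(4F_y(B))$. A level-$j$ block is live for $2^{j+1}$ ticks, and each arrival lies in at most two windows of that level. By superadditivity,
$$\Gamma\cdot\#\text{ticks}\lesssim\sum_j2^j\sum_yg_j(4f_y)\lesssim\rho\sum_y\chi_\theta(f_y)\le D(w+L).$$
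The middle step sums a geometric series for the first term of $g_j$, and uses Kraft's inequality for the second. For large $C_1$, there are at most $D/8$ ticks.

Take the first bad occurrence of an item, with a level $j$ at which it fails. From it to the end of that window there are at most $2^{j+1}$ occurrences and at least $2^j$ clock values. Repeat after the end of the window. The number of bad occurrences is at most $2(D/8+2^{J+1}+1)\le D$. □

On the event of Lemma 1, every level-$j$ block satisfies
$$\frac{\rho}{2^j}\sum_y\chi_\theta(F_y(B))\le2\sigma_j\Gamma.\tag{2}$$

Property (P2) is vacuous unless $\rho f_x<1$, and then the load of $x$ is at most $L$. To prove (P2), we may therefore fix a clock with all the conclusions of Lemma 1. This costs a factor $1-\delta^2$.

**Small budgets.** Each item needs one of its own coins to succeed, and needs frequency above $\theta/16$. This gives (P1).

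For (P2), consider a live token and the lowest live block containing its start, of level $j$. Its item has at least $2^j$ occurrences in that window. So at most $\Gamma/\rho$ occurrences can have live tokens before any arrival. A good occurrence of $x$ wins its coin toss with probability at least $\rho(f_x-D)-(\rho f_x)^2$. By a Chernoff bound, the first such token is refused with conditional probability at most $\delta^2$. Otherwise $x$ is selected.

The rest of this section treats $w>L^2$.

### 4.2 Proof of No Over-selection

**LEMMA 2.** *Fix any run of the clock. Take distinct items, and assign to each a deadline and one variable from the table below. The expected product of the variables is at most the product of their bounds. Here $B$ has level $j$, $F=F_y(B)$, and events stand for their indicators.*

| Variable for item $y$ | Bound |
|---|---|
| $y$ is active in $B$ | $a_j$ |
| $X_y(B)$: number of blocks contained in $B$ at which $y$ is born | $2\rho f_y(B)$ |
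| $y$ is offered to $B$ | $O(g_j(F)/b_j)$ |
| $y$ is fed to the guard bank of $B$ | $2\rho F+\rho2^j\sigma_j^{-43}$ |
| $y$ is selected | $q(f_y)$ |

The last row is (P1).

**PROOF.** For one item, let $A(B)$, $N(B)$, $O(B)$ and $P(B)$ indicate that it is active, born, offered and promoted at $B$. Let $U(B)$ indicate that it has not been offered, but its fingerprint is in the table. Then
$$O(B)\le N(B)+\sum_{B'\text{ child of }B}P(B'),\qquad P(B)\le\big(O(B)+A(B)U(B)\big)\Pi(B).$$
We may take $\Pi(B)=1$, or
$$\Pi(B)=\sum_iS_i\sum_{I\not\ni i,\ |I|=m/64-1}\ \prod_{i'\in I}(S_{i'}+T_{i'}).$$
Here $S_i$ indicates selection by copy $i$ of the guard bank. The indicator $T_i$ says that another item wrote a matching tag into slot $i$.

Unroll these inequalities, multiply over the items, and expand. All coefficients are nonnegative. Integrate the guard structures from the top level down, and then the birth samplers. Each step permits the following replacements, jointly for all items.

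- Replace $T_i$ by $c$. Tags do not affect who writes a slot, so we may condition on the writers' tags.
- Replace $S_i$ by its bound $q'(F)$ from (P1).
- Replace $U(B)$ by $\sigma_j^{-60}$. The table has at most $\Gamma\sigma_j$ cells. Integrate the items' fingerprints in decreasing order of deadline. An item not yet offered has not affected the table.
- Replace $N(B)$ by its bound from (P1). This is at most $(1+\delta^2)\rho/a_j$ times the number of occurrences fed to the birth sampler. For $j\ge1$ it is also at most $2A(B)(\rho/a_j)F\min(1,KF/(\sigma_j^{14}2^j))$.

For each item, what remains is a linear combination of activity indicators and occurrence weights. An occurrence has weight $1/a_j$ if it is fed to a level-$j$ birth sampler, and weight 0 if it is fed to none.

Reveal activity and flags from level $j^*$ downwards. Give an occurrence that is not yet flagged the provisional weight $A(B_j)/a_j$. Flagging leaves this weight unchanged. Revealing the next level's activity preserves its conditional mean, independently for different items. Thus we may replace each weight by 1 and each $A(B)$ by $a_j$.

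It remains to evaluate the resulting expressions. If $F<c2^j$, then $q'(F)\le c$ and $q'(F)\lesssim\sigma_j^{16}(F/2^j)^2$. The second choice of $\Pi(B)$ then contributes at most $mq'(F)2^m(2c)^{m/64-1}$. So we may replace $\Pi(B)$ by
$$\pi_j(F)=\begin{cases}1,&F\ge c2^j,\\ \sigma_j^{-2}(F/2^j)^2,&F<c2^j.\end{cases}$$

Births inside $B$ contribute at most $(1+\delta^2)\rho f_y(B)$. A false match at a level-$i$ block $B'$ contributes
$$a_i\sigma_i^{-60}\pi_i(F_y(B'))\lesssim\rho F_y(B')\sigma_i^{-43}.$$
These terms sum to at most $\delta^2\rho F$ over the blocks inside $B$. They sum to at most $\delta^2\rho f_y$ over all blocks. This proves the second and fourth rows, and the last row when $f_y\ge c2^J$.

When $f_y<c2^J$, retaining the top factor $\pi_J$ gains another factor $f_y/2^J\le\min(1,Kf_y/\theta)$.

For the third row, retain $\pi_{j-1}$ at the children of $B$, and use the second birth bound at $B$. The result is
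$$O\big(\rho F\,\mathbf 1[F\ge c2^{j-1}]+\rho\sigma_j^{-2}\chi_\theta(F)/2^j\big)=O(g_j(F)/b_j).$$
At level 0, the second row already implies the third. □

### 4.3 The Probability of Selecting a Hot Item

Fix $x$ and write $f=f_x$. A birth at $B$ is *timely* if it happens at or before a good occurrence of $x$ in $B$.

**LEMMA 3.** *A timely birth occurs with probability at least $(1-O(\delta^2))\rho f-\rho D-(\rho f)^2$.*

**PROOF.** Let $\mathcal V$ consist of the other items' activity and the randomness of all flag banks and filters. For each block, $\mathcal V$ determines which occurrences of $x$ would be flagged if $x$ were active there. In this proof, "flagged" has that meaning.

Assign each occurrence to its highest flagged block, or to its level-0 block if there is none. The occurrences assigned to $B$ form its *run*. If $x$ is active in $B$, it is active in all ancestors. In that case, the birth sampler receives exactly this run of $x$, and its entire input is determined by $\mathcal V$.

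Call a block of level $1\le j\le j^*$ *defective* if more than $t_j$ occurrences of $x$ are unflagged at it, or if the other items exceed its birth sampler's budget. By (1) and (2), the expected loads of the other items on a flag copy and on the birth sampler are, up to constants, at most
$$\frac{a_j}{t_j^2}\sum_y\chi_{t_j}(F_y(B))\lesssim\frac{\Gamma}{\sigma_j^{13}},\qquad\frac{\rho\sigma_j^2}{t_j}\sum_y\chi_{t_j}(F_y(B))\lesssim\frac{\Gamma}{\sigma_j^{12}}.$$
By (P1), the flag bank selects $O(\Gamma/\sigma_j^{12})$ other items in expectation. Markov's inequality bounds the probability of an exceeded budget or a full filter by $O(\sigma_j^{-4})$. Hence the block is defective with probability at most $O(\sigma_j^{-4})+(31/32)^m\le1/\sigma_j$.

Discard every run whose block is defective or has a defective ancestor. By (1), this loses at most $\delta^2f$ occurrences in expectation.

Let $B$ have level $j<j^*$. The remaining runs of $B$ and its descendants are unflagged at the parent of $B$. Therefore
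$$\text{their total length is at most }t_{j+1}\le4t_j.\tag{3}$$

Let $\gamma_B$ be the number of good occurrences in a remaining run. Let $E_B$ be the event that $x$ is active in $B$ and is born within the first $\gamma_B$ occurrences of the run. Such a birth is timely. By (P2),
$$\Pr[E_B\mid\mathcal V]\ge(1-\delta^2)\rho\gamma_B-\rho\min(\gamma_B,t_j/\sigma_j^2)-(\rho\gamma_B)^2/a_j,$$
where the middle term is absent at level 0.

For $j\ge1$, the run is nonempty with probability at most $mf_x(B)/t_j+\sigma_j^{-2}$. The two summands bound a true selection and a false match. So the middle terms have total expectation $O(\delta^2\rho f)$. For $j<j^*$, (3) bounds the last term by $4\rho\gamma_B/\sigma_j$.

Now take distinct blocks $B,B'$ whose smallest common block has level $i$. Put $a_i=1$ if there is no such block. By (P1),
$$\Pr[E_B\cap E_{B'}\mid\mathcal V]\le2\rho^2\gamma_B\gamma_{B'}/a_i.$$
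By (3), the pairs with $i<j^*$ contribute $O(\rho f\sum_i1/\sigma_i)$. The other unordered pairs, together with the quadratic terms at level $j^*$, contribute at most $(\rho f)^2$.

Finally, $\mathbb E\sum_B\gamma_B\ge f-D-\delta^2f$. Bonferroni's inequality completes the proof. □

**LEMMA 4.** *The probability that a timely birth occurs but $x$ is not selected is $O(\delta^2\rho f)$.*

**PROOF.** Consider four failures at a level-$j$ block $B$. We show that each occurs together with $X_x(B)\ge1$ with probability $O(\rho f_x(B)/\sigma_j)$.

*Case 1: The table refuses $x$.* For $k\ge0$, let $Z_k$ count the other items offered during the longest prefix with $G_B/b_j\le2^k$. Expanding a product and applying Lemma 2 gives
$$\mathbb E[X_x(B)2^{Z_k}]\le2\rho f_x(B)e^{O(2^k)}.$$
A refusal forces $Z_k\ge(C_2/4)(2^k+\log\sigma_j)$ for some $k$. Apply Markov's inequality and sum over $k$.

*Case 2: The other items exceed the guard bank's budget.* Write $\theta'=2^j/\sigma_j^{16}$ and $F_y=F_y(B)$. By Lemma 2, the expectation of $X_x(B)$ times their load is at most $O(\rho f_x(B))$ times
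$$\sum_y\big(\min(1,\rho F_y)+\rho2^j\sigma_j^{-43}\big)\frac{\chi_{\theta'}(F_y)}{4^j}\lesssim\frac{\Gamma}{\sigma_j^{13}}.$$
For the first summand we used $\min(1,\rho F)\le\sigma_j\rho\min(F,\theta)$ and $\chi_{\theta'}(F)\lesssim F2^j\sigma_j^{-15}$. For the second we used $\chi_{\theta'}\le\chi_\theta$. Both then reduce to (2). Markov's inequality applies.

*Case 3: Another item writes in the cell of $x$.* That item must be active, share the fingerprint of $x$, and be selected by a guard copy. Integrate the bank, then the fingerprints, and apply Lemma 2. The probability is at most
$$2\rho f_x(B)\cdot\frac{a_jm\sum_yq'(F_y)}{\Gamma\sigma_j^{61}}.$$
Since $q'(F)\lesssim\sigma_j^{16}\chi_\theta(F)/4^j$, inequality (2) gives the claim.

*Case 4: The budget holds and $x$ is fed $2^j$ times, but fewer than $m/64$ copies select it by then.* Conditional on the lower levels and the bank's input, a Chernoff bound gives probability at most $1/\sigma_j$.

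Summing over all blocks gives $O(\delta^2\rho f)$.

Suppose none of these failures occurs. Let $o$ be the good occurrence that makes a birth timely. We claim that $x$ has a cell in each level-$j$ block on the path upward from its birth, by the $2^j$-th occurrence after $o$. This holds at the birth block. If it holds at level $j$, then $x$ is fed to that guard bank $2^j$ times by the $2^{j+1}$-th occurrence after $o$. The block is still live because $o$ is good. So $x$ is promoted by then. At level $J$, it is selected. □

For small $\delta_0$, Lemmas 3 and 4 prove (P2).

### 4.4 Memory Usage

Small budgets use $L^{O(1)}\log(1/\delta)$ bits. For larger budgets, a table with $N$ cells takes $O(N\log\sigma_j+\Gamma/\sigma_j)$ bits when its fingerprints are encoded as a set. The capacities and the ticking rule therefore bound all tables, filters and clock sketches by
$$O(w+L^{O(1)})\log^2(1/\delta).$$
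The same bound covers all immediate recursive calls with small budgets.

We prove inductively the bound $(C'w+A\sqrt w)\log^2(1/\delta)$ for $w>L^2$, with a constant $C'$ and $A=L^{O(1)}$. The remaining calls use
$$\sum_jO(\log^3\sigma_j)\,(C'w_j+A\sqrt{w_j})\le\tfrac12(C'w+A\sqrt w)$$
bits, by (1) and a small enough choice of $\delta_0$. Taking $C'$ and $A$ large closes the induction. Since $A\sqrt w\le w+A^2$, Theorem 2 follows. □

## 5. GUARD LADDER DEPLOYMENT

This section proves Theorem 1(a).

### 5.1 Choosing the Prices

Put $\mu_j=\frac12(W_j/W+1/(L+1))$ for $0\le j\le L$. For $u\ge1$, define
$$2^{-b(u)}=\frac1{200}\sum_j\mu_j\,2^{-|\log u-j|/32}.$$
This is a price list, and $b(u)\le\log(W/W_j)+O(1)$ on $[2^j,2^{j+1}]$. Write $\bar f=\min(f,\Delta)$. Since $u^2b(u)$ increases, every stream covered by Definition 1 satisfies
$$\sum_y\bar f_y^{\,2}\,b(\bar f_y)/\Delta^2\le w\tag{4}$$
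for a known integer $w=O(W(1+H)+L)$.

### 5.2 Classifying an Item

First suppose the stronger bound $\sum_y\chi_\Delta(f_y)/\Delta^2=O(w)$. For a small constant $\eta$, run a sampler with $\rho=\eta/\Delta$, $\theta=D=\eta\Delta$ and $\delta=\eta^2$.

By (P1), it selects $O(w)$ items in expectation. Store their fingerprints in a bit array of length $O(w)$, with false-positive probability at most $\eta^2$. A cold query is present with probability at most $\eta+O(\eta^2)$. A hot query is present with probability at least $2\eta-O(\eta^2)$, by (P2) applied at its $2\Delta$-th occurrence. A constant number of independent copies distinguishes the two cases with probability $0.99$. Call this the *classifier*.

### 5.3 Removing Very Hot Items

To work under (4) alone, we stop forwarding an item soon after it becomes hot.

Use one fingerprint function into $[R]$, where $R=200w$, and keep a permanent set of fingerprints. For $r=1,2,\dots$, put $z_r=C_3100^r\Delta$, stopping at the first $z_r>n$. Stage $r$ has a temporary fingerprint set and $O(r)$ samplers. They have rate $1/(8z_r)$, depth $\Delta$, loss $z_r/2$, the largest permitted error, and budget $C''w10^{-r}$. The number of copies is chosen so that, within budget, they all miss an item's first $z_r$ occurrences with probability at most $10^{-4r}$.

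Stage $r$ reads an arrival unless its fingerprint is in the permanent set or in the temporary set of a higher stage. It adds selected fingerprints to its own temporary set. When that set reaches size $\lceil R/2^r\rceil$, all stages from $r$ upward move their temporary sets into the permanent set and restart with fresh randomness.

The classifier acts as stage 0 and reads only arrivals whose fingerprints are in none of the sets. A query is answered *hot* if its fingerprint is in a set. Otherwise the classifier answers.

**Analysis.** A fingerprint enters a given temporary set at most once. So stage $r$ triggers at most $2^r$ restarts and has at most $2^{r+1}$ epochs.

Condition on the start of an epoch of stage $r$. Consider what the stage would read if no stage up to $r$ triggered another restart. That stream is independent of its current randomness, and the actual input is a prefix of it. Thus (P1) and (P2) apply.

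An item with $f_y\le\Delta$ is selected by some stage $r\ge1$ with probability at most
$$\sum_rO(r2^r)\frac{f_y^2}{z_r\Delta}\le\frac{f_y^2}{100\Delta^2}.$$
By (4), at most $2w$ items are selected in expectation. Compare with an execution that gives $x$ a private fingerprint. The two executions agree until $x$ is selected or its true fingerprint enters a set. Hence a cold $x$ is removed with probability at most $0.02$.

Let $N_r(y)$ count the arrivals of $y$ read by stage $r\ge0$, and put $z_0=C_3\Delta$. If a higher stage $r'$ never misses $y$, then $N_r(y)\le2^{r'+1}z_{r'}$. Restricted to the event that all higher stages stay within budget, the expectation of $N_r(y)$ is therefore at most
$$2^{r+2}z_{r+1}+\sum_{r'>r}2^{r'+1}10^{-4r'}\cdot2^{r'+2}z_{r'+1}\lesssim2^rz_r.$$
Use $N_r(y)\le f_y$ when $f_y\le\Delta$, and this bound for the other items. By (4), the load of stage $r$, restricted to the same event, has expectation $O(w50^{-r})$.

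Apply Markov's inequality to the highest stage that exceeds its budget. For large $C''$, all budgets, including the classifier's, hold with probability $0.99$. The answer is thus correct with probability at least $0.9$.

The permanent set takes $R$ bits. Temporary set $r$ takes $O(rR2^{-r}+\log R)$ bits. By Theorem 2, the samplers take $\sum_rO(r^3)(w10^{-r}+L^{O(1)})$ bits. The total is $O(w)+L^{O(1)}$. □

## 6. THE MATCHING LOWER BOUND

Fix an $S$-bit separator. Write $h^2(P,Q)=1-\sum\sqrt{PQ}$ for squared Hellinger distance, and measure relative entropy in nats. We use $h^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le2h^2$.

### 6.1 A Lemma on Markov Chains

The next lemma is a form of the cut-and-paste inequality [12] and of the Hellinger process bounds in [16].

**LEMMA 5.** *Two finite Markov chains have the same start and transitions $P_s$ and $Q_s\ll P_s$. Let $g_s=h^2(P_s,Q_s)$, evaluated at the current state. Their path laws have squared Hellinger distance at most $22\,\mathbb E_P\min(1,\sum_sg_s)$.*

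**PROOF.** Let $Y_s$ be the square root of the likelihood ratio. Stop at the first time when $Y_s\ge2$ or $g_1+\dots+g_s\ge1$, or else at the end. Call the stopped value $Y$. Then
$$u:=1-\mathbb EY=\mathbb E\sum_{s\text{ up to the stop}}Y_{s-1}g_s\le4\,\mathbb E\min\Big(1,\sum_sg_s\Big).$$
Also $\mathbb E(Y-1)^2=2u$. The distance is at most $u+\mathbb E[Y;\text{a stopping condition holds}]$. Since $Y\le2(Y-1)^2$ for $Y\ge2$, this is at most $5u+2\Pr[\sum_sg_s\ge1]$. □

### 6.2 The Hard Streams

Let $\Delta'$ be the power of two in $[2\Delta,4\Delta)$. Let $n_j$ be the number of entries contributing to $W_j$.

A *type* has a scale $j$, a power of two $R$, a weight $\omega$, and a pattern. The weights of the types of scale $j$ sum to at most $W_j$. A type places $8R\Delta'$ equally spaced slots in $[0,1)$ and divides them into $N=8R\Delta'/2^j$ blocks of $2^j$ slots. Its pattern is a subset of the slots of a block.

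Each block $B$ draws an independent set $X_B$, containing each item independently with probability
$$p=\frac{\omega}{W_j}\cdot\frac{n_j}{100nN}.$$
At each slot, the stream lists, once each and in increasing order, all items in sets whose patterns contain that slot. The query $x$ is uniform and independent. *Planting* $x$ in a slot adds it to that slot's list.

With probability at least $0.97$, the stream omits $x$ and is dominated by $v$. Indeed, the assumption on $n$ ensures with probability $0.98$ that $x$ is absent and no item belongs to two sets. For each distinct positive value $k=\sum_{i\ge j}n_i$, more than $k$ items of scale at least $j$ are drawn with probability at most $(e/100)^{k+1}$. These probabilities sum to less than $0.01$.

At time $\tau$, let $\Sigma_\tau$ consist of the memory and the sets of all blocks that have started but not ended. Given the algorithm's random string, this is a Markov chain. All distances below are conditional on that string and on $x$. All expectations use the unplanted chain.

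Planting between $2\Delta$ and $16\Delta$ occurrences changes the probability of answering *hot* by at least $1/4$. Partition time into intervals, each planted with whole block patterns. By Lemma 5,
$$\sum_{\text{intervals}}\mathbb E\,h^2(\text{planted transition},\text{ unplanted transition})\gtrsim1.\tag{5}$$

For a fixed type and $i\le k$, let $d(i,k)$ be the expected relative entropy of the state at the end of block $k$, with block $i$ planted versus unplanted, conditional on the state before block $i$. By data processing, $d(i,k)$ is nonincreasing in $k$. Define the type's *cost* as
$$\beta=R^{-2}\sum_{i<k}d(i,k).$$

**LEMMA 6.** $\sum_{\text{types}}\omega\beta\lesssim S$.

**PROOF.** Fix $\tau$. Reveal the random string and the sets in progress at $\tau$. Then reveal the completed blocks' sets in order of starting time. By the chain rule, the information they give about the memory at $\tau$ totals at most $S$.

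The set $X_B$ is independent of everything revealed before it, which determines the state before $B$. Its contribution is therefore at least the information between $X_B$ and $\Sigma_\tau$, conditional on that earlier state and the random string.

The membership indicators of $X_B$ are independent. After $B$ ends, conditioning on $x\in X_B$ has the same effect as planting. So block $i$ contributes at least $np\,d(i,k)$ when $\tau$ lies in a later block $k$. Average over $\tau$, and use $np/N\gtrsim\omega/R^2$. □

First take one type per nonempty scale, with weight $W_j$, $R=1$ and the full pattern. Plant alternate blocks of one type. By (5), its cost is $\Omega(1)$. Lemma 6 gives
$$S\gtrsim W.\tag{6}$$

### 6.3 Proof of the Entropy Term

For each power of two $\lambda$, form the *class* of scales with $\lambda\le\log(W/W_j)<2\lambda$. Let $V_\lambda$ be its total weight. Discard all scales outside classes for which $\lambda$ exceeds a large constant and $V_\lambda\ge W2^{-\lambda/2}$. The discarded scales contribute $O(W)$ to $WH$.

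In a remaining class, each scale has weight at most $V_\lambda2^{-\lambda/2}$. Split the class into lower and upper scales, each part having weight at least $V_\lambda/3$. Set
$$\ell=\lfloor\lambda/100\rfloor,\qquad M=2^\ell,\qquad R=M^6,\qquad Q=4MR.$$
The class has the following types, all with this $R$.

- A lower scale $j_0$ has one type, with weight $W_{j_0}$ and the full pattern.
- An upper scale $j$ has a type $(j,j_0)$ for each lower scale $j_0$. Its pattern occupies the first half of each aligned segment of $2^{j_0+1}$ slots. Call these segments *units*. The weight $W_j$ is divided among these types in proportion to $W_{j_0}$.

We run all remaining classes together in one stream.

**LEMMA 7.** *The types of a remaining class satisfy $\sum\omega\beta\gtrsim\lambda V_\lambda$.*

**PROOF.** Write $\sum\omega\beta=bV_\lambda/12$. We must show $b\gtrsim\ell$.

*Step 1: Choosing a scale.* By averaging, there is a lower scale $j_0$ of cost at most $b$ such that the upper scales $j$ whose type $(j,j_0)$ costs at most $b$ have total weight at least $V_\lambda/4$. There are at least $M^{50}/4$ such scales. All but $O(\ell)$ of them have at least $Q$ blocks.

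For a unit $u$, let $g_u$ be the squared Hellinger distance between the transitions with and without its first half planted. The cost of $j_0$ gives $\sum_u\mathbb Eg_u\le bR^2$. For a dyadic interval $I$ made of units, put
$$\alpha_I=\min\Big(1,\sum_{u\subseteq I}g_u\Big).$$
The sum of $\mathbb E\alpha_I$ over the intervals of $2^j$ slots is nonincreasing in $j$, and is at most $bR^2$. Its drops from level $j$ to level $j+\log Q$ therefore sum, over $j$, to at most $bR^2\log Q$. Choose one of our scales whose drop is at most $b/(MQ)$.

From now on, blocks and $d(i,k)$ refer to this type $(j,j_0)$. Divide its blocks into *parents* of $Q$ consecutive blocks. For a parent $I$, put $e_I=\sum_{i\in I}\alpha_i-\alpha_I\ge0$. Then
$$\sum_{i\in I}\alpha_i\le1+e_I,\qquad\sum_I\mathbb Ee_I\le\frac b{MQ}.\tag{7}$$

*Step 2: Choosing a delay.* For $m=1,2,4,\dots,M/2$, the lag ranges $(mR,2mR]$ are disjoint. One of them contributes at most $bR^2/\ell$ to $\sum_{i<k}d(i,k)$. For that $m$, monotonicity gives
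$$\sum_id(i,i+2mR)\le\frac{bR}{m\ell},\qquad\sum_id(i,i+R)\le bR.\tag{8}$$

*Step 3: Planting.* Divide each parent into *groups* of $2m$ *segments*, each segment having $2R$ blocks. In each of the first $m$ segments of a group, plant one block $i_a$, chosen independently and uniformly from the segment's first $R$ blocks. Leave the last $m$ segments empty. This plants exactly $\Delta'$ occurrences, so (5) applies to the groups.

Let $\Lambda_a$ be the likelihood ratio of the transition across segment $a$. Put $k_a=\mathbb E(\Lambda_a\ln\Lambda_a-\Lambda_a+1)$. By convexity and data processing, $k_a\le d(i_a,i_a+R)$. Let $\sum^*$ denote summation over all planted segments, averaged over the planted positions. By (8),
$$\textstyle\sum^*k_a\le b.\tag{9}$$

*Step 4: Bounding the effect on a group.* The function $\phi(u)=u^2/(1+|u|)$ is convex and at most $|u|$. It satisfies
$$\phi(uz)\le\max(|u|,u^2)\phi(z),\qquad\phi\Big(\sum_{a=1}^mu_a\Big)\le m\sum_a\phi(u_a).$$
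For a likelihood ratio $\Lambda$, the quantity $\mathbb E\phi(\Lambda-1)$ is within constant factors of the squared Hellinger distance.

Within a group, write $\Lambda_a-1=u_a+r_a$, where $r_a=(\Lambda_a-1)\mathbf 1[\Lambda_a>M]$. Put $z_a=\prod_{a'>a}\Lambda_{a'}-1$. Elementary bounds on $\Lambda\ln\Lambda-\Lambda+1$ give
$$|u_a|\le M,\qquad\mathbb Eu_a^2\le2Mk_a,\qquad\mathbb E|r_az_a|\le2\,\mathbb Er_a\lesssim k_a/\ell .$$
We also have the identity
$$\prod_a\Lambda_a-1=\sum_a(\Lambda_a-1)+\sum_ar_az_a+\sum_au_az_a.$$
Take conditional expectations given the states at the two ends of the group. The left side becomes the group's likelihood ratio minus 1. Each $\Lambda_a$ becomes the ratio for planting only $i_a$, observed at least $2mR$ blocks later. Hence (5) and Jensen's inequality yield
$$1\lesssim m\sum\nolimits^*d(i_a,i_a+2mR)+\frac1\ell\sum\nolimits^*k_a+m\sum\nolimits^*\mathbb E\phi(u_az_a).\tag{10}$$
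By (8) and (9), each of the first two terms is at most $b/\ell$.

For the last term, use $\phi(u_az_a)\le(M^{-3}+M^3u_a^2)\phi(z_a)$. Lemma 5 applied to segments gives $\mathbb E\phi(z_a)\lesssim\sum_{a'>a}k_{a'}$. So the part with $M^{-3}$ contributes $O(m^2b/M^3)=O(b/M)$.

Let $\mathcal F$ be the history through segment $a$, and let $I$ be its parent. Lemma 5 applied to units, followed by data processing, gives
$$\mathbb E[\phi(z_a)\mid\mathcal F]\lesssim\mathbb E\Big[\sum_{a'>a}\alpha_{i_{a'}}\,\Big|\,\mathcal F\Big].$$
Each later block is planted with probability at most $1/R$. Averaging over the later positions and using (7) bounds the right side by $(1+\mathbb E[e_I\mid\mathcal F])/R$. The remaining part of (10) is therefore at most a constant times
$$\frac{mM^3}{R}\Big(Mb+M^2Q\sum_I\mathbb Ee_I\Big)\le\frac{2b}{M}.$$
Thus $1\lesssim b/\ell$. □

Lemmas 6 and 7 give $\sum_\lambda\lambda V_\lambda\lesssim S$. Also $WH\le2\sum_\lambda\lambda V_\lambda+O(W)$. Together with (6), this proves Theorem 1(b). □

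### 6.4 Zipfian Streams and Frequency Estimation

For the profile in Table 1 and an integer $u\ge1$, exactly $\lfloor M/u^{1/\alpha}\rfloor$ entries are at least $u$. Hence $W_j\lesssim M2^{j(2-1/\alpha)}/\Delta^2$.

If $\alpha<1/2$, the lowest scales carry mass $\Theta(M/\Delta^2)$. If $\alpha>1/2$, the highest scales carry mass $\Theta(M/\Delta^{1/\alpha})$. In both cases the remaining masses decay geometrically, so $H=O(1)$. If $\alpha=1/2$, each of $\Theta(\log\Delta)$ scales has mass $\Theta(M/\Delta^2)$. Theorem 1 now gives the table.

**COROLLARY 1.** *Let $n^{-1/5}\le\epsilon\le1/10$. A one-pass algorithm for insertion-only streams that estimates a queried frequency within $\epsilon\|f\|_2$, with probability $2/3$, needs $\Omega(\epsilon^{-2}\log\log n)$ bits.*

**PROOF.** Put $\Delta=\lfloor n^{1/100}\rfloor$ and $k=\lfloor\frac12\log\Delta\rfloor$. For $0\le j<k$, let $v$ have $\lfloor\Delta^2/(100\epsilon^2k4^j)\rfloor$ entries equal to $2^j$. Then $W=\Theta(\epsilon^{-2})$, $H\ge\log k-O(1)$, and $\|v\|_1\le n^{0.42}$. On streams covered by Definition 1, the estimation error is at most $(\Delta+f_x)/10$. Comparing the estimate with $3\Delta/2$ gives a separator, and Theorem 1(b) applies. □

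## 7. CONCLUSION

Over a sufficiently large universe, separating hot items from cold items takes $\Theta(W(1+H))$ bits, up to an additive polylogarithmic term. Constant average space per unit of mass is possible exactly when the mass has bounded entropy across frequency scales. The construction has very large constants, and we make no claim about its speed. Reaching the same memory bound with updates as fast as HeavyGuardian's remains open.
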